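\documentclass[11pt]{article}
\usepackage[paper=a4paper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Perfect Consistency with Constant Robustness for\\ Weighted Facility Location with Full Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Placing one facility among strategic agents in Euclidean space, so as to minimize their total distance, is a standard test case for mechanism design with predictions. In the known mechanisms, the robustness (the ratio under arbitrary predictions) diverges as the consistency (the ratio under accurate predictions) approaches $1$. For weighted agents, it has been claimed that $1$-consistency forces the robustness to grow with the number of agents and with the ratio of their weights, even if the location of every agent is predicted.

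We show that such full predictions remove both dependencies. For arbitrary public weights, we give a deterministic \emph{strategyproof} mechanism that is $1$-consistent and $\sqrt5$-robust in the Euclidean plane, and $1$-consistent and $8.6$-robust in Euclidean space of every dimension. The mechanism uses the prediction to choose its coordinate axes. We prove that there are always orthogonal axes at the geometric median for which every closed coordinate half-space contains at least $1/9$ of the weight, and at least $1/3$ in the plane. We also prove two lower bounds for deterministic strategyproof mechanisms in the plane, without assuming anonymity. The constant $\sqrt5$ is optimal as the number $n$ of agents grows. If only the optimal location is predicted, then $1$-consistency requires robustness $(n-1)\frac{W_{\max}}{W_{\min}}$ for odd $n$ and worst-case weights in $[W_{\min},W_{\max}]$.

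\vspace{1em}
\noindent\textbf{Keywords: }Weighted Facility Location, Full Predictions, Consistency and Robustness, Geometric Median, Tight Bound.
\end{abstract}

\newpage

\section{Introduction}

In the single Facility Location Problem (FLP), $n$ agents have preferred locations $P=(p_1,\dots,p_n)$ in Euclidean space, and a planner chooses one location to serve them all. We study the \emph{utilitarian social cost}, the average distance from the agents to the facility. Its minimizer $o(P)$ is the geometric median. The agents may represent communities of different sizes or needs, so each has a public weight $w_i>0$ in this average. We write $W_{\min}$ and $W_{\max}$ for the smallest and largest weights.

The locations are private, and the planner wants a \emph{strategyproof} mechanism, in which no agent gains by misreporting \cite{PT}. On a line, the weighted median is strategyproof and optimal. In the plane the geometric median can be manipulated, and the usual substitute is the coordinate median, a $\sqrt2$-approximation \cite{Meir,GH}.

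A \emph{prediction-augmented} mechanism $f$ also receives a forecast. A \emph{point prediction} $\hat o$ forecasts the optimal location. A \emph{full prediction} $\hat P$ forecasts the whole profile, for example from an earlier census. With full predictions and social cost $C$, the mechanism is $\alpha$-consistent if
\[
C(f(P,P),P)\le \alpha\, C(o(P),P)\qquad\text{for all }P,
\]
and it is $\beta$-robust if
\[
C(f(P,\hat P),P)\le \beta\, C(o(P),P)\qquad\text{for all }P,\hat P.
\]
The definitions for point predictions are analogous, with $\hat o$ counted as accurate when it is optimal.

Agrawal et al.\ \cite{ABGOT} introduced the Coordinate Median with Prediction (CMP). For a confidence $c\in[0,1)$, it is $\frac{\sqrt{2+2c^2}}{1+c}$-consistent and $\frac{\sqrt{2+2c^2}}{1-c}$-robust in the plane. They proved this trade-off optimal among deterministic anonymous strategyproof mechanisms with point predictions. Its robustness diverges as its consistency tends to $1$. Shi and Xue \cite{SX} analyzed CMP for weighted agents. They also state that no deterministic strategyproof mechanism is $1$-consistent and $O(n\frac{W_{\max}}{W_{\min}})$-robust, even with full predictions. This raises a basic question: \emph{can a planner with a forecast of the population be exactly optimal when the forecast is right, and lose only a constant factor when it is wrong?}

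\subsection{Our Contributions}

We answer this question affirmatively in every dimension, and we determine the best constant for deterministic mechanisms in the plane. Distances are Euclidean and weights are public throughout.

\begin{theorem}\label{thm:plane}
For the weighted FLP in $\R^2$ with full predictions, there is a deterministic and strategyproof mechanism that is $1$-consistent and $\sqrt5$-robust, for every $n$ and all weights.
\end{theorem}

\begin{theorem}\label{thm:high}
For the weighted FLP in $\R^d$ with full predictions, there is a deterministic and strategyproof mechanism that is $1$-consistent and $\frac{\sqrt{293}}{2}$-robust, for every $d$, every $n$ and all weights. Here $\frac{\sqrt{293}}2<8.6$.
\end{theorem}

With equal weights these mechanisms are anonymous. Hence the trade-off of \cite{ABGOT} does not extend to full predictions, and the statement of \cite{SX} about full predictions is false for public weights. The argument in \cite{SX} covers only anonymous mechanisms that ignore the weights.

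The idea is that the forecast can select the \emph{axes} of CMP as well as its phantom points. CMP returns $\hat o$ exactly when enough weight lies on both sides of $\hat o$ in each coordinate. In fixed axes, the geometric median may have almost no weight on one side. We prove that in suitable orthogonal axes it has a constant fraction on every side, and that this fraction does not decay with the dimension.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\alpha_0>1$ with the following property. Consider $n$ agents of equal weight in $\R^2$, where $n$ is a multiple of $3$. Every deterministic and strategyproof mechanism with full predictions that is $\alpha_0$-consistent has robustness at least $\sqrt{4+(1-3/n)^2}$.
\end{theorem}

The bound tends to $\sqrt5$. So the constant in Theorem~\ref{thm:plane} cannot be lowered, even if the consistency is slightly relaxed. The next theorem shows that a point prediction cannot replace the full prediction.

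\begin{theorem}\label{thm:point}
Consider an odd number $n\ge3$ of agents in $\R^2$, one of weight $W_{\min}$ and the others of weight $W_{\max}$. Every deterministic and strategyproof mechanism with point predictions that is $1$-consistent has robustness at least $(n-1)\frac{W_{\max}}{W_{\min}}$.
\end{theorem}

This is the value computed in \cite{SX}, now proved for mechanisms that may use the weights and identities of the agents. Neither lower bound assumes anonymity. In Section~\ref{sec:tradeoff} we show that, in the plane, one more bit of advice lowers this value to $\sqrt{10}$. We also give a guarantee that degrades linearly with the prediction error, at the price of a larger robustness constant. We do not determine the best constant for $d\ge3$ or for randomized mechanisms.

\subsection{Related Work}

\subsubsection{Strategic Facility Location.}
Median rules with phantom points go back to Moulin \cite{Moulin}. Kim and Roush \cite{KR} and Peters, van der Stel and Storcken \cite{PSS} characterize the anonymous, unanimous and strategyproof rules in the plane as coordinate medians with phantom points in some orthogonal axes. Goel and Hann-Caruthers \cite{GH} use this to prove the optimality of the coordinate median among anonymous rules. Gravin and Jia \cite{GJ} bound its ratio by $1.55$ in every dimension. Jia \cite{Jia} proves a rigidity theorem in every dimension and shows that the median is optimal for large populations without anonymity. Zhang and Li \cite{ZL} study weighted agents on a line.

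Rotating the axes is not a new idea. Gershkov, Moldovanu and Shi \cite{GMS} choose a rotation from a prior distribution. Barak \cite{Barak} and Chan, Lin and Wang \cite{CLW} analyze a uniformly random rotation.

\subsubsection{Prediction-Augmented Algorithms.}
Consistency and robustness were defined by Lykouris and Vassilvitskii \cite{LV} and brought to mechanism design in \cite{ABGOT,XL}. CMP has been extended to higher dimensions \cite{GJ}, to weighted agents \cite{SX} and to random axes \cite{Barak}. In all of these guarantees, the robustness diverges as the consistency tends to $1$. Barak, Gupta and Talgam-Cohen \cite{BGT} use a prediction for each agent, under the promise that most predictions are nearly correct. We make no such promise.

\subsubsection{Depth of the Geometric Median.}
The closest geometric result that we know is due to Buchin, Phillips and Tang \cite{BPT}. They observe that a half-plane through the geometric median can contain almost no points. They then find axis-parallel or diagonal lines through it with $1/8$ of the points on each side, and work in oblique coordinates. Strategyproofness requires orthogonal coordinates, and we need all $d$ of them to be balanced at once. We select them by maximizing an entropy. Coifman and Wickerhauser \cite{CW} minimize entropy to select bases for compression.

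\section{Preliminaries}

\paragraph{Weighted FLP.}
Let $\mu_i=w_i/\sum_k w_k$, and let $\mu(S)=\sum_{i\in S}\mu_i$ for a set $S$ of agents. The cost of a location $z\in\R^d$ is
\[
C(z,P)=\sum_{i=1}^n\mu_i\|z-p_i\|,
\]
and $o(P)$ is a minimizer, chosen by a fixed rule if there are several. Normalizing the weights does not affect any ratio.

\paragraph{Strategic FLP with predictions.}
The weights and the prediction are fixed before the agents report. The mechanism then becomes a map $F:(\R^d)^n\to\R^d$, which we call a \emph{rule}. The mechanism is strategyproof if each of its rules satisfies
\[
\|F(P)-p_i\|\le\|F(p_i',P_{-i})-p_i\|\qquad\text{for all }P,\ i,\ p_i'.
\]
Finite robustness implies that each rule is \emph{unanimous}: $F(z,\dots,z)=z$ for all $z$.

\paragraph{Balanced frames.}
A \emph{frame} is an orthonormal basis $(e_1,\dots,e_d)$. Once a frame is fixed, we write $z_j=\ip{z}{e_j}$ and $p_{ij}=\ip{p_i}{e_j}$.

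\begin{definition}[Balanced frame]
A frame is \emph{$\delta$-balanced at $z$ for $P$} if, for every $j$,
\[
\mu\{i:p_{ij}\le z_j\}\ge\delta\qquad\text{and}\qquad \mu\{i:p_{ij}\ge z_j\}\ge\delta .
\]
\end{definition}

\paragraph{Directions at the optimum.}
Let $o$ be optimal for $P$. By the subgradient condition, there are vectors $u_i$ with $\|u_i\|\le1$ and $\sum_i\mu_iu_i=0$, where $u_i=(p_i-o)/\|p_i-o\|$ whenever $p_i\neq o$. Draw agent $i$ with probability $\mu_i$. If $p_i\ne o$, put $U=u_i$. Otherwise let $U$ be one of two opposite unit vectors, with probabilities that give it conditional mean $u_i$. Then $U$ is a random unit vector with finitely many values, $\E U=0$, and
\begin{equation}\label{eq:U}
\mu\{i:\ip{p_i-o}{e}\le0\}\ \ge\ \Pr[\ip Ue\le0]\qquad\text{for every }e.
\end{equation}

\section{Prediction Augmented Mechanism and Analysis of Its Bounds}

We first define the mechanism. The consistency analysis shows that balanced frames exist, and the robustness analysis converts balance into an approximation ratio. Together they prove Theorems~\ref{thm:plane} and~\ref{thm:high}. The lower bounds come last.

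\subsection{CMP with Predicted Axes}

\begin{algorithm}[ht]
\caption{Coordinate Median with Predicted Axes (CMPA)}
\label{alg}
\KwIn{Reports $P$; weights $w$; prediction $\hat P$; threshold $\delta\in(0,\delta^*]$, where $\delta^*=1/3$ if $d=2$ and $\delta^*=1/9$ otherwise}
\KwOut{Facility location $f\in\R^d$}
Let $\hat o\gets o(\hat P)$\;
Choose a frame $(e_1,\dots,e_d)$ that is $\delta^*$-balanced at $\hat o$ for $\hat P$\;
\For{$j=1,\dots,d$}{
$\ell_j\gets\min\{t:\mu\{i:p_{ij}\le t\}\ge\delta\}$ and $h_j\gets\max\{t:\mu\{i:p_{ij}\ge t\}\ge\delta\}$\;
$f_j\gets\min\{\max\{\hat o_j,\ell_j\},h_j\}$\;
}
\Return{$f=\sum_jf_je_j$}
\end{algorithm}

The first two lines of Algorithm~\ref{alg} do not use the reports. The remaining lines are a weighted CMP with confidence $c=1-2\delta$ and ties broken towards $\hat o$. They make sense for any point $\hat o$, any frame and any $\delta\in(0,1/2]$, and we call them the \emph{box rule}.

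Since $\mu\{i:p_{ij}\ge\ell_j\}>1-\delta\ge\delta$, we have $\ell_j\le h_j$. The box $\prod_j[\ell_j,h_j]$ is exactly the set of points at which the frame is $\delta$-balanced for $P$. The rule returns the point of this box nearest to $\hat o$.

\begin{lemma}\label{lem:sp}
The box rule is strategyproof. It returns $\hat o$ if its frame is $\delta$-balanced at $\hat o$ for $P$.
\end{lemma}

\begin{proof}
The second claim follows from the description above. For the first, let $q=\mu\{i:p_{ij}\ge t\}$. Then $f_j\ge t$ if and only if $q>1-\delta$, or both $q\ge\delta$ and $\hat o_j\ge t$. This condition is monotone in $q$. Take $t=f_j$. An agent with $p_{ij}<f_j$ cannot decrease $q$, so she cannot decrease $f_j$. Symmetrically, an agent with $p_{ij}>f_j$ cannot increase $f_j$. No misreport brings any coordinate closer, and the frame is orthonormal.
\end{proof}

\subsection{Consistency Analysis}

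By Lemma~\ref{lem:sp}, CMPA is $1$-consistent as soon as the frame in its second line exists.

\begin{theorem}\label{thm:third}
For every weighted profile in $\R^2$ and every optimal location $o$, some frame is $\frac13$-balanced at $o$.
\end{theorem}

\begin{proof}
Let $U$ be as in \eqref{eq:U}, and let $B$ be the set of unit vectors $e$ with $\Pr[\ip Ue>0]>2/3$. The set $B$ is open and disjoint from $-B$. Hence its closure $\overline B$ is also disjoint from $-B$. Suppose that the theorem fails. Then, by \eqref{eq:U}, one of $\pm v,\pm v^\perp$ lies in $B$ for every unit vector $v$.

We first show that $B$ contains two directions and one of their two bisecting directions. The four rotations of $B$ by multiples of $90^\circ$ cover the circle, so the angular diameter $2\varphi_0$ of $\overline B$ is at least $90^\circ$. Choose $x_0,y_0\in\overline B$ that attain it, and choose $v$ so that they lie at angles $\pm\varphi_0$ from $v$. If $\varphi_0<90^\circ$, each of $\pm v^\perp$ is at angle $90^\circ+\varphi_0>2\varphi_0$ from $x_0$ or from $y_0$. If $\varphi_0=90^\circ$, the vectors $\pm v^\perp$ are $-x_0$ and $-y_0$. In both cases $\pm v^\perp\notin B$, so $v$ or $-v$ lies in $B$.

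Take $x,y\in B$ sufficiently close to $x_0,y_0$. They are not opposite, and their angle $2\varphi$ exceeds $60^\circ$. The bisector $b=(x+y)/\|x+y\|$ is perpendicular to $x-y$, so it is close to $v$ or to $-v$. Since $B$ is open, $b$ or $-b$ lies in $B$.

Suppose that $-b\in B$. No vector has a positive inner product with all of $x,y,-b$. The three probabilities therefore sum to at most $2$, a contradiction.

Suppose that $b\in B$. Let $N$ count the vectors among $x,y,b$ that have a positive inner product with $U$, and let $s=\sin\varphi\ge1/2$. For $N=3,2,1,0$, the angle between $U$ and $b$ is at most $90^\circ-\varphi$, $90^\circ$, $90^\circ+\varphi$, $180^\circ$, respectively. Hence $\ip Ub$ is at least $s,0,-s,-1$, respectively. In every case
\[
\ip Ub\ge s\,(N-2).
\]
Since $\E U=0$, we get $\E N\le2$. This contradicts $x,y,b\in B$.
\end{proof}

In higher dimensions we use a different argument. We choose the frame in which the squared coordinates of $U$ have the largest expected entropy.

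\begin{theorem}\label{thm:ninth}
For every $d$, every weighted profile in $\R^d$ and every optimal location $o$, some frame is $\frac19$-balanced at $o$.
\end{theorem}

\begin{proof}
Let $U$ be as in \eqref{eq:U}. For a frame, put $X_j=\sqrt d\,\ip U{e_j}$, so that $\E X_j=0$ and $\sum_jX_j^2=d$. By compactness, some frame minimizes
\[
\Phi=\sum_{j=1}^d\E\big[X_j^2\ln X_j^2\big],\qquad\text{where }0\ln0=0 .
\]
Fix this frame. Let $\gamma=\ln4-1=0.38629\ldots$, and for $a,b\ge0$ define
\[
G(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b-\gamma(a+b).
\]

\emph{Step 1: rotating two axes.}
For $j\ne k$, rotate $e_j,e_k$ in their plane by a uniformly random angle. Given $U$, the new squared coordinates are $R\cos^2\theta$ and $R\sin^2\theta$, where $R=X_j^2+X_k^2$ and $\theta$ is uniform. The Fourier series $\ln\cos^2\theta=-\ln4+2\cos2\theta-\cos4\theta+\cdots$ shows that $\cos^2\theta\ln\cos^2\theta$ has mean $-\gamma/2$. The two new coordinates therefore contribute $\E[R\ln R-\gamma R]$ to $\Phi$ on average. By minimality,
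\begin{equation}\label{eq:pair}
\E\,G(X_j^2,X_k^2)\ge0 .
\end{equation}
This also holds for $k=j$, because $G(a,a)=2a(1-\ln2)\ge0$.

\emph{Step 2: averaging over the second axis.}
The function $G$ is concave in $b$, since its second derivative is $\frac1{a+b}-\frac1b$. The average of $X_k^2$ over all $k$ is exactly $1$. Averaging \eqref{eq:pair} over $k$ and applying Jensen's inequality gives $\E\,G(X_j^2,1)\ge0$. Equivalently,
\begin{equation}\label{eq:L}
\E\,L(|X_j|)\ge\gamma,\qquad\text{where } L(t)=\ln(1+t^2)+t^2\ln(1+t^{-2})-\gamma t^2
\end{equation}
and $L(0)=0$. This inequality no longer involves $d$.

\emph{Step 3: two bounds on $L$.}
We claim that for all $t\ge0$,
\begin{equation}\label{eq:two}
L(t)\le\tfrac76t\qquad\text{and}\qquad L(t)+\tfrac76t\le3.43 .
\end{equation}
The inequality $\ln(1+x)\le x/\sqrt{1+x}$ for $x\ge0$ gives
\[
L(t)+\gamma t^2\le\frac{t(1+t)}{\sqrt{1+t^2}}\le\frac{t(13+4t)}{\sqrt{125}} .
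\]
The last step follows from
\[
(13+4t)^2(1+t^2)-125(1+t)^2=(2t-1)^2(4t^2+30t+44).
\]
Since $13/\sqrt{125}<7/6$ and $4/\sqrt{125}<\gamma$, the first bound holds.

Next, the concave function $(1+s)\ln(1+s)-s\ln s$ lies below its tangent at $s=6$, which is $\ln7+s\ln\frac76$. Put $s=t^2$, and use $\ln7<1.95$ and $\gamma-\ln\frac76>0.23$. Then
\[
L(t)+\tfrac76t\le1.95+\tfrac76t-0.23t^2\le1.95+\frac{49}{36\cdot0.92}<3.43 .
\]

\emph{Step 4: balance.}
By \eqref{eq:two}, the quantity $L(|x|)-\frac76x$ is at most $0$ for $x\ge0$ and at most $3.43$ for $x<0$. With \eqref{eq:L} and $\E X_j=0$, this gives
\[
\gamma\le\E\big[L(|X_j|)-\tfrac76X_j\big]\le3.43\,\Pr[X_j<0].
\]
Thus $\Pr[X_j<0]>1/9$. The same argument applies to $-X_j$, and \eqref{eq:U} completes the proof.
\end{proof}

Given $o$, neither theorem requires a global search over frames. In the plane, a balanced frame stays balanced as we rotate it until an axis first meets an agent located away from $o$. So at most $n$ frames need to be tested. In $\R^d$, suppose only that no rotation of two axes lowers $\Phi$ by more than $1/200$. Then \eqref{eq:L} holds with $\gamma-1/200$ on the right, which still exceeds $3.43/9$. Since $0\le\Phi\le d\ln d$, such a frame is reached after at most $200\,d\ln d$ rotations.

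\subsection{Robustness Analysis}

Whatever the prediction, the frame of the box rule is $\delta$-balanced at its output. This fact alone bounds the cost. The planar bound below is the robustness of CMP from \cite{ABGOT}, and the averaging of the quantity $s^2$ follows \cite{GJ}. We include a short proof that covers weights.

\begin{lemma}\label{lem:robust}
Let $0<\delta\le1/2$ and $\rho=1/\delta-1$. Suppose that some frame is $\delta$-balanced at $f$ for $P$. Then $C(f,P)\le\sqrt{1+r^2}\;C(o(P),P)$, where $r=\rho$ if $d=2$, and $r=\rho+\frac12$ in general.
\end{lemma}

\begin{proof}
Write $z=o(P)$ and assume $z\ne f$. After translating, scaling and reflecting axes, we have $f=0$, $\|z\|=1$ and $z_j\ge0$ for all $j$. For a point $p$, let $J=\{j:p_j\le0\}$ and $s=(\sum_{j\in J}z_j^2)^{1/2}$. Let $z'$ be $z$ with the coordinates in $J$ set to zero. Then
\[
\|p\|\le\|p-z'\|+\sqrt{1-s^2}\qquad\text{and}\qquad\|p-z'\|^2+s^2\le\|p-z\|^2 .
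\]
By the Cauchy--Schwarz inequality, $\|p-z'\|+rs\le\sqrt{1+r^2}\,\|p-z\|$. Therefore
\begin{equation}\label{eq:pointwise}
\|p\|-\sqrt{1+r^2}\,\|p-z\|\le\sqrt{1-s^2}-rs .
\end{equation}
Let $p=p_i$ with probability $\mu_i$, so that $\Pr[j\in J]\ge\delta$ for each $j$. It suffices to show that the right side of \eqref{eq:pointwise} has mean at most $0$.

For $r=\rho+\frac12$, the right side is at most $1-s^2/2-rs^2=1-s^2/\delta$, and $\E s^2\ge\delta$.

For $d=2$ and $r=\rho$, the right side equals $1$, $z_2-\rho z_1$, $z_1-\rho z_2$, $-\rho$ when $J=\emptyset,\{1\},\{2\},\{1,2\}$, respectively. Choose
\[
0\le\lambda_1\le1-z_2+\rho z_1,\qquad0\le\lambda_2\le1-z_1+\rho z_2,\qquad\lambda_1+\lambda_2=1+\rho .
\]
This is possible because the two upper limits are nonnegative and sum to $2+(\rho-1)(z_1+z_2)\ge1+\rho$. In all four cases the right side is at most $1-\sum_{j\in J}\lambda_j$. Its mean is thus at most $1-\delta(1+\rho)=0$.
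\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:plane} and~\ref{thm:high}]
Run CMPA with $\delta=\delta^*$. It is well defined by Theorems~\ref{thm:third} and~\ref{thm:ninth}, and it is strategyproof and $1$-consistent by Lemma~\ref{lem:sp}. Lemma~\ref{lem:robust} applies with $r=2$ in the plane and with $r=17/2$ otherwise.
\end{proof}

\subsection{Trade-off Between Prediction Quality and Robustness}\label{sec:tradeoff}

A small example shows what the axes contribute. Place an agent of weight $1$ at the origin and two agents of weight $W\ge1$ at $(\pm1,\frac1{2W})$. The origin is optimal. In the standard axes, the closed lower half-plane contains only the light agent. So the box rule returns the origin only if $\delta\le\frac1{2W+1}$. In the diagonal axes, every closed coordinate half-plane contains more than half of the weight, and any threshold works. In the plane, these two frames always suffice for a constant guarantee.

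\begin{theorem}\label{thm:bit}
In $\R^2$, there is a deterministic and strategyproof mechanism whose advice is a point $\hat o$ and one bit, with the following guarantees. It is $\sqrt{10}$-robust for all advice. Whenever $\hat o$ is optimal, it returns $\hat o$ for at least one value of the bit.
\end{theorem}

\begin{proof}
Run the box rule with $\delta=1/4$, in the standard or the diagonal frame as the bit directs. By Lemmas~\ref{lem:sp} and~\ref{lem:robust}, it remains to show that one of the two frames is $\frac14$-balanced at an optimal $\hat o$.

Otherwise, \eqref{eq:U} gives an axis direction $x$ and a diagonal direction $y$, each of which has a positive inner product with $U$ with probability above $3/4$. Let $b$ be their bisector and let $s$ be the sine of half their angle, so that $s\ge\sin22.5^\circ>1/3$. Let $N$ count the vectors among $x,y$ that have a positive inner product with $U$. For $N=2,1,0$, the value $\ip Ub$ is at least $s,-s,-1$, respectively. Hence $\ip Ub\ge s(2N-3)$, and so $\E N\le3/2$, a contradiction.
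\end{proof}

A threshold below $\delta^*$ keeps CMPA $1$-consistent and makes it tolerant to errors.

\begin{theorem}\label{thm:error}
Let $\eta=\sum_i\mu_i\|p_i-\hat p_i\|$ and $0<\sigma<\delta^*$. In every dimension, the output $f$ of CMPA with threshold $\delta=\delta^*-\sigma$ satisfies
\[
C(f,P)\le C(o(P),P)+\Big(2+\frac1\sigma\Big)\eta .
\]
\end{theorem}

\begin{proof}
Translate so that $\hat o=0$, and let $A_j=\{i:|p_{ij}-\hat p_{ij}|\ge|f_j|\}$. If $f_j>0$, then $f_j=\ell_j$, so $\mu\{i:p_{ij}<f_j\}<\delta$. Also $\mu\{i:\hat p_{ij}\le0\}\ge\delta^*$, and therefore $\mu(A_j)\ge\sigma$. The same bound holds by symmetry if $f_j<0$, and trivially if $f_j=0$. For $f\ne0$ and every agent $i$,
\[
\|p_i-\hat p_i\|\ge\Big(\sum_{j:\,i\in A_j}f_j^2\Big)^{1/2}\ge\frac1{\|f\|}\sum_{j:\,i\in A_j}f_j^2 .
\]
Averaging gives $\|f-\hat o\|\le\eta/\sigma$. The functions $C(\cdot,P)$ and $C(\cdot,\hat P)$ differ by at most $\eta$, so $C(\hat o,P)\le C(o(P),P)+2\eta$. The claim follows because $C(\cdot,P)$ is $1$-Lipschitz.
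\end{proof}

For example, $\delta=1/4$ in the plane gives cost at most $\min\{\mathrm{OPT}+14\eta,\ \sqrt{10}\,\mathrm{OPT}\}$, where $\mathrm{OPT}=C(o(P),P)$.

\subsection{Impossibility of Better Robustness}

We now prove Theorems~\ref{thm:lower} and~\ref{thm:point}, so $d=2$ from here on. The characterization by coordinate medians assumes anonymity, which is unnatural when agents have different weights or predictions. We work instead with option sets, as in \cite{BP,KR,PSS,Jia}. The only result on voting rules that we import is \cite[Theorem~5]{PSS}: \emph{a strategyproof rule in the Euclidean plane is continuous if and only if its range is convex.} It does not assume anonymity; see also \cite[Theorem~7.1]{Jia}.

\begin{definition}[Regular rule]
The \emph{option set} of an agent is the set of outcomes that she can obtain when the other reports are fixed. A rule is \emph{regular} if every option set is closed and convex, and the outcome is always the point of that set nearest to the agent's report. An agent is \emph{active} at a profile if arbitrarily small changes of her report can change the outcome.
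\end{definition}

The following lemma is standard.

\begin{lemma}\label{lem:regular}
Take a unanimous strategyproof rule. Fix some reports, possibly none, and merge the remaining agents into groups that each submit a common report. The resulting rule, with the groups as agents, is regular.
\end{lemma}

\begin{proof}
The original rule has range $\R^2$, so it is continuous. Let $T(a)$ be the outcome when one group reports $a$ and all other reports are fixed. Change the reports of its members from $a$ to $a'$ one at a time. By strategyproofness, the distance from $a$ to the outcome never decreases. So $T(a)$ is a point of the option set nearest to $a$. In particular the option set is the set of fixed points of $T$, and it is closed.

If $x$ is any nearest point to $a$, then $x$ is the unique nearest point to every point strictly between $a$ and $x$. By continuity, $T(a)=x$. Nearest points are therefore unique, and the option set is convex by Motzkin's theorem.
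\end{proof}

A regular rule is $1$-Lipschitz in each report. We also use three facts about convex sets.
\begin{itemize}
\item[(R1)] If the outcome is $z$, the reports of agent $i$ that preserve it form a closed convex cone with apex $z$, given by the outer normals of her option set at $z$. In particular, she can move anywhere on the closed ray from $z$ through $p_i$.
\item[(R2)] If the outcome is $z$ and $x$ is in the option set of agent $i$, then $\ip{p_i-z}{x-z}\le0$.
\item[(R3)] Let $z$ be a boundary point of a closed convex planar set with nonempty interior. The boundary leaves $z$ in two distinct tangent directions. As $x\to z$ along either branch, the unit outer normals at $x$ tend to an outer normal at $z$ that is perpendicular to the tangent of that branch.
\end{itemize}
Fact (R3) is the one-sided continuity of the one-sided derivatives of a convex function.

The main tool is the next lemma. If one agent is active and another is at an obtuse angle from her, then the second agent can slide to the opposite direction without changing the outcome.

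\begin{lemma}[Sliding]\label{lem:slide}
Let $g$ be a regular rule for two agents, and let $g(a,b)=z$ with $a,b\ne z$. Suppose that the first agent is active and that the angle between $a-z$ and $b-z$ lies strictly between $90^\circ$ and $180^\circ$. Then $g(a,\,z-t(a-z))=z$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $\Omega\subset\R^4$ be the open set of profiles at which the two vectors from the outcome to the reports are nonzero and make an angle in $(90^\circ,180^\circ)$. In the first two steps, $(a,b)$ denotes a general profile.

\emph{Step 1: wherever $g$ is differentiable in $\Omega$, one of its two partial derivatives vanishes.}
Let $A$ and $B$ be the partial derivatives at $(a,b)$, let $z=g(a,b)$, and let $u=a-z$. By (R1), $Au=0$. By (R2), the function $\ip u{g(\cdot,b)}$ has a maximum at $a$, so $u^{\top}A=0$. Hence $A=\lambda mm^{\top}$ for a unit vector $m\perp a-z$. Likewise $B=\lambda'm'm'^{\top}$ for a unit vector $m'\perp b-z$. The vectors $m,m'$ are neither parallel nor perpendicular.

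Put $b^*=(b+z)/2$, so that $g(a,b^*)=z$. For $\tau>0$, write $g(a+\tau m,b^*)=z+\Delta$, where $\|\Delta\|\le\tau$. Applying (R2) at both profiles gives
\[
\ip u\Delta\le0\le\ip{u+\tau m-\Delta}{\Delta},
\]
so $|\ip u\Delta|\le\tau^2$. Thus $\Delta/\tau\to\xi m$ for some real $\xi$, along some sequence $\tau\to0$. Now double the distance of the second report from the outcome. By (R1),
\[
g(a+\tau m,\ b-\Delta)=z+\Delta .
\]
Differentiability at $(a,b)$ gives $\xi m=Am-\xi Bm$, that is,
\[
(\lambda-\xi)\,m=\xi\lambda'\ip m{m'}\,m' .
\]
Therefore $\xi=\lambda$ and $\lambda\lambda'=0$.

\emph{Step 2: near each point of $\Omega$, the rule depends on only one report.}
At the given point, let $u$ and $v$ be the unit vectors from the outcome to the first and second reports. Use the linear coordinates $X=\ip{\cdot}{v}$ and $Y=\ip{\cdot}{u}$ for outcomes. Take a neighborhood $V_1\times V_2\subset\Omega$, where $V_1,V_2$ are small open discs.

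Suppose that the first report changes within this neighborhood and moves the outcome by $\Delta$. By (R2), $\ip{u'}\Delta\le0\le\ip{u''}\Delta$ for two unit vectors $u',u''$ close to $u$. If the discs are small enough, it follows that $|Y(\Delta)|\le|X(\Delta)|/10$. Likewise, a change of the second report gives $|X(\Delta)|\le|Y(\Delta)|/10$.

Assume for contradiction that $g(a',b)\ne g(a,b)$ and $g(a,b')\ne g(a,b)$ for some $a,a'\in V_1$ and $b,b'\in V_2$. Define
\[
H(s,t)=g\big(a+s(a'-a),\,b+t(b'-b)\big)-g(a,b),\qquad(s,t)\in[0,1]^2 .
\]
The assumption survives small translations of this rectangle in $\R^4$. By the theorems of Rademacher and Fubini, we may therefore assume that $g$ is differentiable at almost every point of the rectangle. By Step~1, the Lipschitz map $H$ has zero Jacobian determinant almost everywhere. By the area formula, its image has area zero.

On the other hand, $X(H(1,0))$ and $Y(H(0,1))$ are nonzero. For small $h>0$, let $s_1$ be the first $s$ with $|X(H(s,0))|=h$, and let $t_1$ be the first $t$ with $|Y(H(0,t))|=h$. After changing the signs of $X$ and $Y$ if needed, both values are $+h$. Let $M$ be the maximum of $|X(H)|$ and $|Y(H)|$ on $[0,s_1]\times[0,t_1]$. On this rectangle,
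\[
|X(H(s,t))-X(H(s,0))|\le M/5,\qquad|Y(H(s,t))-Y(H(0,t))|\le M/5 .
\]
Hence $M\le h+M/5$, so $M/5\le h/4$. It follows that $X(H)\le h/4$ on the side $s=0$ and $X(H)\ge3h/4$ on the side $s=s_1$. The same holds for $Y(H)$ on the sides $t=0$ and $t=t_1$. By the Poincar\'e--Miranda theorem, the image of $H$ contains the parallelogram $\{h/4\le X,Y\le3h/4\}$. This is a contradiction.

So for each $(a,b)\in V_1\times V_2$, either $g(\cdot,b)$ is constant on $V_1$ or $g(a,\cdot)$ is constant on $V_2$. If some $g(\cdot,b)$ is not constant, then every $g(a,\cdot)$ is constant. This proves Step~2.

\emph{Step 3: sliding.}
Return to the profile in the statement. Rotate $b$ about $z$ along a path $b_\tau$, $\tau\in[0,1]$, on which its angle with $a-z$ increases and reaches $180^\circ$ at $\tau=1$. Let $Z$ be the set of $\tau\in[0,1)$ such that $g(\cdot,b_\tau)$ and $g(\cdot,b)$ agree on a neighborhood of $a$. Then $0\in Z$.

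Let $\tau<1$ lie in the closure of $Z$. By continuity $g(a,b_\tau)=z$, so $(a,b_\tau)\in\Omega$. The neighborhood from Step~2 contains a profile $(a,b_{\tau'})$ with $\tau'\in Z$, and the first agent is active there. So $g$ depends only on the first report in this neighborhood, and all parameters near $\tau$ lie in $Z$. Thus $Z$ is open and closed in $[0,1)$, and $Z=[0,1)$. Continuity gives $g(a,b_1)=z$, and (R1) completes the proof.
\end{proof}

\paragraph{Full predictions.}
Let $\omega_\theta$ be the unit vector at angle $\theta$ degrees. A \emph{majority rule} is a regular rule for three agents that returns $x$ whenever two agents report $x$. We show that such a rule must miss the center of an equilateral triangle.

\begin{lemma}\label{lem:triangle}
There is an absolute constant $\varepsilon_0>0$ such that every majority rule $g$ satisfies $\|g(\omega_0,\omega_{120},\omega_{240})\|\ge\varepsilon_0$.
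\end{lemma}

\begin{proof}
Suppose first that $g(\omega_0,\omega_{120},\omega_{240})=0$. The option set of each agent contains the other two reports. By (R2), whenever the outcome is $0$, any two nonzero reports make an angle of at least $90^\circ$.

Let $\varphi\ge0$ be maximal such that $g(\omega_\theta,\omega_{120},\omega_{240})=0$ for all $\theta\in[0,\varphi]$. Then $\varphi\le30$, and the first agent is active at $\theta=\varphi$. Her angle with the third agent is $120+\varphi$ degrees. Lemma~\ref{lem:slide}, with the second report fixed, gives $g(\omega_\varphi,\omega_{120},\omega_{180+\varphi})=0$. The last two reports now make an angle of $60+\varphi$ degrees, so $\varphi=30$. We can argue in the same way with the second agent rotating towards the first. Hence
\[
g(\omega_{30},\omega_{120},\omega_{240})=0\qquad\text{and}\qquad g(\omega_0,\omega_{90},\omega_{240})=0 .
\]
In the first profile, the option set of the first agent contains the segment $[0,\omega_{120}]$ and lies in the half-plane $\ip{\cdot}{\omega_{30}}\le0$. In the second, it contains $[0,\omega_{90}]$ and lies in the half-plane $\ip{\cdot}{\omega_0}\le0$. In each case the projection of $\omega_{60}$ onto the half-plane lies on the segment. Therefore
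\[
g(\omega_{60},\omega_{120},\omega_{240})=\tfrac12\omega_{120}\qquad\text{and}\qquad g(\omega_{60},\omega_{90},\omega_{240})=\tfrac{\sqrt3}2\omega_{90}.
\]
These two points lie in the same option set of the second agent, and both are at distance $1/2$ from $\omega_{120}$. But the first is the unique point of that set nearest to $\omega_{120}$. This is a contradiction.

It remains to make the bound uniform. Majority rules are $1$-Lipschitz in each report and send $(0,0,0)$ to $0$. By the Arzel\`a--Ascoli theorem, every sequence of them has a locally uniformly convergent subsequence. The limit is strategyproof and follows any two agents who agree, so it is a majority rule by Lemma~\ref{lem:regular}. The infimum of $\|g(\omega_0,\omega_{120},\omega_{240})\|$ is thus attained, and it is positive.
\end{proof}

Call a nonempty coalition $S$ \emph{decisive} if the outcome is $a$ whenever all members of $S$ report $a$. If $S$ is not decisive, there is a profile at which its members report $a$ and the outcome is some $z\ne a$. By (R1), all other agents can move to $z$ without changing the outcome. Comparing $z$ with $a$ shows that the approximation ratio $\beta$ of the rule satisfies
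\begin{equation}\label{eq:odds}
\beta\ge\frac{\mu(S)}{1-\mu(S)} .
\end{equation}
The second dimension gives a stronger bound.

\begin{lemma}\label{lem:decisive}
Consider a strategyproof rule with finite approximation ratio $\beta$ for $n$ agents of equal weight. If some coalition of at least $2n/3$ agents is not decisive, then $\beta\ge\sqrt{4+(1-3/n)^2}$.
\end{lemma}

\begin{proof}
Enlarge the coalition to a maximal coalition $S$ that is not decisive, and let $k=n-|S|$. Then $1\le k\le n/3$, by unanimity. We prove that
\begin{equation}\label{eq:k}
\beta\ge\frac{\sqrt{(n-k)^2+(k-1)^2}}{k}.
\end{equation}
This suffices, because $(nx-1)^2+(1-x)^2$ increases in $x=1/k$ for $x\ge3/n$.

For $k=1$, this is \eqref{eq:odds}. Otherwise, split the agents outside $S$ into a group $T$ of size $k-1$ and a single agent $i$. Let $g(a,b,c)$ be the regular rule for the groups $S,T,\{i\}$. Both $S\cup T$ and $S\cup\{i\}$ are decisive, so the option set $K(b,c)$ of $S$ contains $b$ and $c$. Since $S$ is not decisive, $g(a_0,z,z)=z$ for some $a_0\ne z$.

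We claim that for some $c$, the set $K(z,c)$ has more than one point and has $z$ on its boundary. If $K(z,z)\ne\{z\}$, take $c=z$, since $a_0$ projects to $z$. Otherwise $g(a,z,z)=z$ for all $a$, and we take any $c\ne z$. For each $x=g(a,z,c)$, agent $i$ can obtain $z$, so $\ip{c-x}{z-x}\le0$ by (R2). Thus $K(z,c)$ lies in the disc with diameter $[z,c]$ and contains both endpoints. This proves the claim.

There are now points $x\ne z$ of $K(z,c)$ with unit outer normals $\nu$ whose angle with $z-x$ is arbitrarily close to $90^\circ$. This follows from (R3) if the set has interior. Otherwise the set lies in a line, and we take $\nu$ perpendicular to that line. We have $g(x+\nu,z,c)=x$. By (R1), the outcome stays at $x$ if we move $i$ to $x$ and move $T$ along its ray to distance $y=(k-1)/(n-k)$ from $x$.

The total distance from the agents to $x$ is then $(n-k)+(k-1)y$. As the angle tends to $90^\circ$, their total distance to $x+\nu$ tends to $(k-1)\sqrt{1+y^2}+1\le k\sqrt{1+y^2}$. The quotient gives \eqref{eq:k}.
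\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\hat P$ place a group of $n/3$ agents at each of $\omega_0,\omega_{120},\omega_{240}$. The function $C(\cdot,\hat P)$ does not depend on $n$, and its unique minimizer is $0$. So there is an absolute constant $\alpha_0>1$ such that $C(z,\hat P)>\alpha_0\,C(0,\hat P)$ whenever $\|z\|\ge\varepsilon_0$.

Take an $\alpha_0$-consistent strategyproof mechanism with finite robustness, and consider its rule for the prediction $\hat P$. If every union of two groups were decisive, merging the groups would give a majority rule, by Lemma~\ref{lem:regular}. Lemma~\ref{lem:triangle} would then contradict consistency at $P=\hat P$. Hence some coalition of $2n/3$ agents is not decisive, and Lemma~\ref{lem:decisive} applies.
\end{proof}

\paragraph{Point predictions.}
A mechanism that knows only $\hat o$ must handle every rotation of the example in Section~\ref{sec:tradeoff} with the same rule. The sliding lemma shows that it can do so only if the light agent is able to overrule all the others.

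\begin{proof}[Proof of Theorem~\ref{thm:point}]
Fix the prediction $\hat o=0$, and suppose that the robustness is less than $(n-1)W_{\max}/W_{\min}$. By \eqref{eq:odds}, the $n-1$ heavy agents form a decisive coalition. Fix the light agent at $0$ and split the heavy agents into two equal groups. We obtain a regular rule $g(a,b)$ with $g(x,x)=x$ for all $x$.

If $a$ and $b$ are nonzero and their directions are sufficiently close to opposite, then
\[
\frac{n-1}2\,W_{\max}\,\Big\|\frac a{\|a\|}+\frac b{\|b\|}\Big\|<W_{\min},
\]
so $0$ is the unique optimum. By $1$-consistency, there is an angle $\varepsilon\in(0^\circ,90^\circ)$ such that
\begin{equation}\label{eq:opp}
g(a,b)=0\quad\text{whenever $a,b\ne0$ make an angle of at least $180^\circ-\varepsilon$.}
\end{equation}
In particular, for $b\ne0$ the option set $K(b)$ of the first group contains the segment $[0,b]$.

Take unit vectors $a,b$ at an angle of $45^\circ$. Then $g(a,b)\ne0$, because $[0,b]$ has points closer to $a$ than $0$ is. So $g(a,b)$ does not lie on both lines $\R a$ and $\R b$. After exchanging the groups if needed, it does not lie on $\R b$. Then $K(b)$ has nonempty interior.

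By \eqref{eq:opp} and (R2), the origin is a boundary point of $K(b)$, and every other point of $K(b)$ makes an angle of at most $90^\circ-\varepsilon$ with $b$. One of the two boundary tangents at $0$ therefore makes an angle $\psi\in(0^\circ,90^\circ)$ with $b$. Take a point $x\ne0$ on this branch, close to $0$. Choose a unit outer normal $\nu$ on the boundary of the cone of outer normals at $x$. Then $g(x+\nu,b)=x$, and the first group is active at this profile. By (R3), the angle between $\nu$ and $b-x$ is close to $90^\circ+\psi$, so it lies in $(90^\circ,180^\circ)$. Lemma~\ref{lem:slide} and (R1) give
\[
g(x+t\nu,\ x-t\nu)=x\qquad\text{for all }t>0 .
\]
For large $t$ the two reports are nearly opposite as seen from the origin. Then \eqref{eq:opp} gives $x=0$, a contradiction.
\end{proof}

Theorem~\ref{thm:point} is tight up to an additive $1$. An optimal location lies in the convex hull of the agents, so every frame is $\delta$-balanced there for $\delta=\min_i\mu_i$. The box rule with this threshold is the Minimum Bounding Box mechanism of \cite{ABGOT}. It is $1$-consistent, and by Lemma~\ref{lem:robust} its robustness is at most $1+(n-1)W_{\max}/W_{\min}$.

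\begin{thebibliography}{99}

\bibitem{ABGOT} P. Agrawal, E. Balkanski, V. Gkatzelis, T. Ou, and X. Tan. Learning-augmented mechanism design: Leveraging predictions for facility location. \emph{Mathematics of Operations Research}, 49(4):2626--2651, 2024.

\bibitem{Barak} Z. Barak. Facility location mechanism design: Breaking the deterministic barrier. arXiv:2605.24750, 2026.

\bibitem{BGT} Z. Barak, A. Gupta, and I. Talgam-Cohen. MAC advice for facility location mechanism design. In \emph{NeurIPS}, 2024.

\bibitem{BP} S. Barber\`a and B. Peleg. Strategy-proof voting schemes with continuous preferences. \emph{Social Choice and Welfare}, 7, 1990.

\bibitem{BPT} K. Buchin, J. M. Phillips, and P. Tang. Approximating the distribution of the median and other robust estimators on uncertain data. In \emph{SoCG}, 2018. arXiv:1601.00630.

\bibitem{CLW} H. Chan, J. Lin, and C. Wang. Strategyproof mechanisms for Euclidean facility location problems under $L_p$-norm social cost. arXiv:2606.08621, 2026.

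\bibitem{CW} R. R. Coifman and M. V. Wickerhauser. Entropy-based algorithms for best basis selection. \emph{IEEE Transactions on Information Theory}, 38(2), 1992.

\bibitem{GMS} A. Gershkov, B. Moldovanu, and X. Shi. Voting on multiple issues: What to put on the ballot? \emph{Theoretical Economics}, 14(2), 2019.

\bibitem{GH} S. Goel and W. Hann-Caruthers. Optimality of the coordinate-wise median mechanism for strategyproof facility location in two dimensions. \emph{Social Choice and Welfare}, 61, 2023.

\bibitem{GJ} N. Gravin and J. Jia. Approximation guarantees of median mechanism in $\R^d$. In \emph{STOC}, 2025. arXiv:2502.08578.

\bibitem{Jia} J. Jia. Strategyproof aggregation in Euclidean spaces: Rigidity and median optimality. arXiv:2609.19394, 2026.

\bibitem{KR} K. H. Kim and F. W. Roush. Nonmanipulability in two dimensions. \emph{Mathematical Social Sciences}, 8, 1984.

\bibitem{LV} T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. \emph{Journal of the ACM}, 68(4), 2021.

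\bibitem{Meir} R. Meir. Strategyproof facility location for three agents on a circle. In \emph{SAGT}, 2019.

\bibitem{Moulin} H. Moulin. On strategy-proofness and single peakedness. \emph{Public Choice}, 35(4):437--455, 1980.

\bibitem{PSS} H. Peters, H. van der Stel, and T. Storcken. Range convexity, continuity, and strategy-proofness of voting schemes. \emph{Zeitschrift f\"ur Operations Research}, 38, 1993.

\bibitem{PT} A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation}, 1(4), 2013.

\bibitem{SX} Y. Shi and Z. Xue. Prediction-augmented mechanism design for weighted facility location. arXiv preprint, July 2025. Extended abstract in \emph{TAMC}, 2025.

\bibitem{XL} C. Xu and P. Lu. Mechanism design with predictions. In \emph{IJCAI}, 2022.

\bibitem{ZL} Q. Zhang and M. Li. Strategyproof mechanism design for facility location games with weighted agents on a line. \emph{Journal of Combinatorial Optimization}, 28, 2014.

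\end{thebibliography}

\end{document}
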